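# Mechanism Design with Weak Correlation and an Unknown Base Rate: Can We Beat a Posted Price?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Albert, Conitzer and Stone showed that the gain from correlation vanishes along certain sequences of distributions that converge to independence, even if the seller has samples. We ask what can be earned before the limit, at correlation strength $\gamma$ with $m$ samples. There is one bidder with finitely many values and a unique monopoly price, and a finite external signal. The mechanism is chosen after sampling and then announced. The seller knows everything except the base rate of the signal.

Fix the value distribution and the shape of the correlation, and let $\zeta=\gamma+m\gamma^2$ be small. If the monopoly price serves every type, no mechanism guarantees any gain over posting that price. If it excludes a type, and a known base rate would permit full surplus extraction, the best guaranteed gain is $\exp(-\Theta(1/\zeta))$. In the latter case, for $1/\gamma\ll m\ll1/\gamma^2$, we find the exact constant in the exponent when the Crémer–McLean rank condition holds or the signal is binary and monotone. For such binary signals we also find it when $m\ll1/\gamma$.

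## 1 Introduction

In a thin market, revenue depends on what the seller knows about the bidder. A signal correlated with the bidder's value is especially useful. Under a rank condition, side bets on the signal extract the full surplus, however weak the correlation (Crémer and McLean 1985, 1988). But the bets must be priced from a distribution that the seller can only estimate.

Albert, Conitzer and Stone (2017) showed that this is a real obstacle. Suppose the possible distributions form a convergent sequence that satisfies an interior point assumption. Then each mechanism eventually earns at most the optimal revenue of the limit, plus any given positive constant. A finite sample does not change this. Their theorem gives no rate, and it leaves open whether the seller can be sure of some gain when the correlation is positive.

**Contribution.** We answer both questions for a seller who knows exactly how each value shifts the distribution of the signal and lacks only its base rate. Under the assumptions in the abstract, we show the following.

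- If the monopoly price serves everyone, impossibility holds with no error term. Posting that price is exactly maxmin optimal until the seller has order $1/\gamma^2$ samples.
- If it excludes someone and the full extraction condition holds, the error term cannot be removed. It is exponentially small, and we give mechanisms that match the bound.

The exponent has a simple form for two values $v_1<v_2$ with probabilities $f_1,f_2$ and unique monopoly price $v_2$. Let the high value raise the probability of a binary signal by $\gamma$. For $1/\gamma\ll m\ll1/\gamma^2$, the best guaranteed gain is

$$\exp\Big(-\frac{\kappa^2+o(1)}{8m\gamma^2}\Big),\qquad \kappa=\ln\frac{f_2(v_2-v_1)}{f_1v_1}+\frac{v_2}{v_1}.$$

The logarithm is the evidence that a seller who could see the bidder's belief would need in order to cut her price. The term $v_2/v_1$ is the additional cost of having to elicit that belief.

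## 2 Background

### 2.1 Problem Description

A seller has one item. A risk-neutral bidder has value $v_j$ with probability $f_j>0$, where $0<v_1<\dots<v_n$ and $n\ge2$.

**Assumption (Unique Monopoly Price).** Throughout, $v_i\sum_{j\ge i}f_j$ has a unique maximizer $i=k$. We call the maximum $R$.

At the posted price $v_k$, type $j$ has allocation $p^0_j=\mathbf 1[j\ge k]$, payment $x^0_j=v_kp^0_j$ and utility $U^0_j=(v_j-v_k)^+$.

The signal $\omega$ lies in a finite set $\Omega$ with $|\Omega|=d+1\ge2$. Let $\Delta$ be the simplex on $\Omega$, and let $H$ be the space of vectors in $\mathbb R^\Omega$ whose coordinates sum to zero. Gradients are taken in $H$.

**Definition (Unknown Base Rate).** Fix a *pattern* $z_1,\dots,z_n\in H$ with $\sum_jf_jz_j=0$, and a *strength* $\gamma>0$. The possible distributions are

$$\pi_b(j,\omega)=f_j\cdot(b+\gamma z_j)(\omega),$$

where the *base rate* $b$ is any vector such that $b+\gamma z_j\in\Delta$ for all $j$.

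Thus $b$ is the marginal distribution of the signal, and type $j$ holds the belief $b+\gamma z_j$. The seller knows $v,f,z,\gamma$. The bidder also knows $j$ and $b$.

**Definition (Mechanism).** A mechanism assigns an allocation probability and a payment to each report $(j,b)$ and signal $\omega$. In expectation over $\omega$, truthful reporting must be optimal (IC) and give nonnegative utility (IR), for every $(j,b)$. Payments may have any size and sign.

**Definition (Premium).** A *learning rule* maps $m\ge0$ independent samples from $\pi_b$ to a mechanism, possibly at random. All maps are measurable. The *premium* is

$$G(m,\gamma)=\sup_{\text{rules}}\ \inf_b\ \mathbb E[\text{revenue under }\pi_b]-R.$$

IC and IR are required of each realized mechanism. The posted price gives $G\ge0$.

### 2.2 Full Surplus Extraction

In our notation, the full extraction condition of Albert, Conitzer and Lopomo (2016) is as follows.

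**Definition (ACL Condition).** There are $\beta_1,\dots,\beta_n\in H$ with $v_j\le v_i+\langle\beta_i,z_j-z_i\rangle$ for all $i,j$.

A seller who knows $b$ can then offer the item at the contingent prices $v_i+(\beta_i(\omega)-\langle\beta_i,b+\gamma z_i\rangle)/\gamma$. The lowest expected price facing type $j$ is $v_j$, so she extracts the full surplus.

She can also replace $b$ by the empirical signal frequencies and lower every price by $\epsilon$. The pricing errors have mean square $O(1/(m\gamma^2))$, so letting $\epsilon\to0$ slowly recovers the full surplus as $m\gamma^2\to\infty$. We study the opposite regime, in which

$$\zeta=\gamma+m\gamma^2$$

is small. Positive constants $c,C$ may change from line to line. They may depend on $v,f,z$ and on fixed auxiliary parameters, but never on $m$, $\gamma$, the sample or the mechanism.

## 3 Learning to Beat a Posted Price

**Theorem 1 (Limits of Sampling).** For every pattern and all sufficiently small $\zeta$, we have $G(m,\gamma)\le e^{-c/\zeta}$. If also $k=1$, then $G(m,\gamma)=0$.

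These bounds carry over to any larger class of distributions with the same value marginal. By Section 2.2, under the ACL condition the order $1/\gamma^2$ of the sample threshold cannot be improved.

The forgone revenue can be large. Take $v_j=2^{j-1}$ and $\Pr[v\ge v_j]=2^{-j}$ for $j\ge2$, with a binary signal whose probability increases linearly in $v$. Every $\pi_b$ permits revenue $(n+3)/4$. For small $\zeta$, the best guarantee is exactly $1$.

**Theorem 2 (Exclusion Implies a Positive Premium).** If $k\ge2$ and the ACL condition holds, then $G(m,\gamma)\ge e^{-C/\zeta}$ for all sufficiently small $\zeta$.

The exact exponent depends on the ways in which the posted price can be perturbed.

**Definition (Direction).** A pair $(i,j)$ is *tight* if $i<k$ and $j\le k$, or if $i,j\ge k$. These are exactly the pairs with $v_jp_i^0-x_i^0=U_j^0$. A *direction* is a pair $(a,\ell)\in\mathbb R^n\times\mathbb R^n$ with $a_i\ge0$ for $i<k$, $a_i\le0$ for $i\ge k$, and

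$$\ell_j\ge\ell_i+a_i(v_j-v_i)\quad\text{for all tight }(i,j).$$

**Definition (Profitable Tilt).** For a *tilt* $\lambda\in H$, put

$$J_\lambda(a,\ell)=\sum_jf_j\,e^{\ell_j-\langle\lambda,z_j\rangle}(a_jv_j-1).$$

Let $\mathcal T^+$ be the set of tilts with $J_\lambda>0$ for some direction. Define $\mathcal T^0$ likewise with $J_\lambda\ge0$. For $*\in\{0,+\}$, set

$$I^*=\tfrac12\sup_{b\in\Delta}\ \inf_{\lambda\in\mathcal T^*}\operatorname{Var}_b(\lambda),$$

where $\operatorname{Var}_b(\lambda)$ is the variance of $\lambda(\omega)$ for $\omega\sim b$.

**Theorem 3 (The Exponent).** Let $k\ge2$ and let the ACL condition hold. As $m\gamma\to\infty$ and $m\gamma^2\to0$,

$$-I^+-o(1)\le m\gamma^2\ln G(m,\gamma)\le-I^0+o(1).$$

We have $I^0=I^+$ if the $z_j$ are affinely independent, which is the Crémer–McLean rank condition.

If $\Omega=\{0,1\}$, we identify $b$ and $z_j$ with their coordinates at $1$, and $\lambda$ with $\lambda(1)-\lambda(0)$. We treat $\beta_i$ like $\lambda$. Then $\langle\lambda,z_j\rangle=\lambda z_j$ and $\operatorname{Var}_b(\lambda)=\lambda^2b(1-b)$.

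**Theorem 4 (Binary Monotone Signals).** Let $k\ge2$, $\Omega=\{0,1\}$ and $z_1<\dots<z_n$, and let the ACL condition hold. Then $\kappa=\inf\mathcal T^+$ lies in $(0,\infty)$. As $\gamma\to0$,

$$\ln G(m,\gamma)\sim\begin{cases}-\kappa/\gamma&\text{if }m\gamma\to0,\\ -\kappa^2/(8m\gamma^2)&\text{if }m\gamma\to\infty\text{ and }m\gamma^2\to0.\end{cases}$$

For $n=2$ and $z_2-z_1=1$, the constant $\kappa$ is the one displayed in the introduction.

## 4 Limits on Every Mechanism

We place a prior on $b$ and bound expected revenue given the sample. We assume throughout this section that $\zeta$ is sufficiently small. We write $\|\cdot\|$ for the $\ell^1$ norm, $|\cdot|$ for the Euclidean norm, and $u^-=\max(-u,0)$.

### 4.1 The Seller's Posterior

Fix an interior point $b^\circ\in\Delta$, a number $0<\delta<\frac12\min_\omega b^\circ(\omega)$, and $\alpha\in H$. Put $N=m+1/\gamma=\zeta/\gamma^2$. On $S=\{b\in\Delta:\min_\omega b(\omega)>\delta\}$, take the prior density proportional to $e^{NV}$, where

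$$V(b)=\langle\alpha,b\rangle+\delta\sum_\omega(b^\circ(\omega)-\delta)\ln(b(\omega)-\delta).$$

Fix any sample. Let $\rho$ be the posterior density, extended by zero outside $S$. Define its *local tilt*

$$\eta(h)=\gamma\nabla\ln\rho(h),$$

with the convention that $|\eta|=\infty$ outside $S$.

On $S$, the log-likelihood is concave, and its first two derivatives are $O(m)$. The function $V$ is strongly concave, and $|\nabla V|\to\infty$ at the boundary of $S$. This gives two facts, uniformly over samples.

**(F1)** $-\nabla^2\ln\rho\succeq cN\cdot\mathrm{Id}$ on $S$.

**(F2)** Fix $M$. If $|\eta(h)|\le M$, then $|\nabla V(h)|\le C$. Hence a ball of radius $c$ about $h$ lies in $S$, and $\nabla^2\ln\rho=O(N)$ on that ball. In particular, for fixed $y\in H$,

$$\eta(h+\gamma y)=\eta(h)+O(\zeta),\qquad \rho(h-\gamma y)=\rho(h)\big(e^{-\langle\eta(h),y\rangle}+O(\zeta)\big).\tag{1}$$

Now fix any mechanism. Every type $j$ can hold every belief $h$ in $D=\{h\in\Delta:\min_\omega h(\omega)>\delta/2\}$, through the base rate $h-\gamma z_j$. Write its expected allocation as $p_j^0+P_j(h)$ and its utility as $U^0_j+u_j(h)$. Let $X(h)=(P(h),u(h))$.

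By IC, each $u_j$ is a maximum of affine functions, so it is convex on $D$. The expected payment exceeds $x_j^0$ by $v_jP_j-u_j$, which is at most $v_n$ by IR. Posterior expected revenue is therefore $R+\int_Dg$, where

$$g(h)=\sum_jf_j\,\rho(h-\gamma z_j)\big(v_jP_j(h)-u_j(h)\big).$$

An infimum over $b$ is at most an average over $b$. So a bound on $\int g$ that holds for all mechanisms, averaged over samples, bounds $G$.

### 4.2 Proof of Theorem 1

**Lemma 1 (Small Tilts).** There is a constant $t_0>0$ such that $g\le-c\rho\|X\|$ wherever $|\eta|\le2t_0$.

*Proof.* At a fixed $h$, the expected allocations and payments $(p_j,x_j)$ form an ordinary IC and IR mechanism without a signal. Thus $p_j$ is nondecreasing and, with $p_0=0$, we have $x_j\le\sum_{i\le j}v_i(p_i-p_{i-1})$. Hence

$$\sum_jf_jx_j\le\sum_i(p_i-p_{i-1})\,v_i\sum_{j\ge i}f_j\le R,$$

with equality throughout only at $(p^0,x^0)$.

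These mechanisms form a polyhedron. A linear function with a unique maximizer on a polyhedron falls at least linearly with distance from it. So $\sum_jf_j(v_jP_j-u_j)\le-c\|X\|$. This persists, with a smaller $c$, if each $f_j$ is multiplied by a factor close enough to $1$. By (1), the factors $\rho(h-\gamma z_j)/\rho(h)$ are close enough when $t_0$ and $\zeta$ are small. ∎

Let $B$ be the ball of radius $\sigma=N^{-1/2}$ about the mode of $\rho$. By (F2), $|\eta|=O(\sqrt\zeta)$ on $B$. The next lemma says that a mechanism cannot reduce rents at unlikely beliefs without changing them on $B$.

**Lemma 2 (Tails).** Fix $t>0$ and $y\in H$, and let $O=\{h\in D:|\eta(h)|>t\}$. For every convex $u:D\to\mathbb R$,

$$\int_O\rho(h-\gamma y)\,dh\le Ce^{-c/\zeta},\qquad \int_O\rho(h-\gamma y)\,u^-(h)\,dh\le Ce^{-c/\zeta}\int_B\rho|u|.$$

*Proof.* Place the origin at the mode. By (F2), $\rho\ge c\rho(0)$ on $B$, so $\rho(0)\sigma^d\le C$. By (F2) and $N\gamma\ge1$, every $h\in O$ satisfies $|h|\ge c/(N\gamma)=c\sigma/\sqrt\zeta$. Since $\gamma=\sigma\sqrt\zeta$, (F1) gives $\rho(h-\gamma y)\le\rho(0)e^{-c|h|^2/\sigma^2}$ on $O$. Hence

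$$\int_O\frac{|h|}\sigma\,\rho(h-\gamma y)\,dh\le C\rho(0)\sigma^de^{-c/\zeta}.\tag{2}$$

This proves the first claim.

For $h\in O$, let $s=\sigma/(2|h|)\le1/2$. If $|x|\le\sigma/2$, then $sh+(1-s)x\in B$, and convexity gives

$$s\,u(h)\ge u(sh+(1-s)x)-(1-s)u(x).$$

Averaging over $x$ yields $u^-(h)\le C(|h|/\sigma)\,\sigma^{-d}\int_B|u|$. Combine this with (2) and the bound $\rho\ge c\rho(0)$ on $B$. ∎

*Proof of Theorem 1.* Fix any of the priors above and take $t=2t_0$. Outside $O$ we have $g\le0$. Lemma 2 gives $\int_Og\le Ce^{-c/\zeta}$. This proves the first claim, after decreasing $c$.

If $k=1$, then every $P_j\le0$, so $v_jP_j-u_j\le u_j^-$. The two lemmas now give

$$\int g\le\big(-c+Ce^{-c/\zeta}\big)\int_B\rho\|X\|\le0.\qquad∎$$

### 4.3 Locating the Gain

For the exact exponent we must rule out gains at every tilt outside $\mathcal T^0$. We use deviations in which the bidder misreports his belief by order $\gamma$.

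Let $Q$ be the orthant of pairs $(P,W)$ with $W\ge0$, $P_i\ge0$ for $i<k$, and $P_i\le0$ for $i\ge k$. A *deviation* is a triple $e=(i,j,y)$ with $(i,j)$ tight and $y\in H$. Define the linear forms

$$F_\lambda(P,W)=\sum_jf_j\exp(-\langle\lambda,z_j\rangle)(v_jP_j-W_j),$$

$$L^e_\lambda(P,W)=\exp(-\langle\lambda,y\rangle)W_j-(1-\langle\lambda,y\rangle)W_i-(v_j-v_i)P_i.$$

**Lemma 3 (Multipliers).** Let $K_1\subset H$ be compact and disjoint from $\mathcal T^0\cup\{0\}$. There are a smooth $\chi:H\to[0,1]$, finitely many deviations $e$, and smooth functions $0\le\mu_e\le C\chi$ with the following properties. The support of $\chi$ is compact and omits $0$. We have $\chi=1$ on a neighborhood of $K_1$. For all $\lambda\in H$ and $Y\in Q$,

$$\chi(\lambda)F_\lambda(Y)+\sum_e\mu_e(\lambda)L^e_\lambda(Y)\le-c\,\chi(\lambda)\|Y\|.\tag{3}$$

*Proof.* Fix $\lambda\in K_1$. Suppose that some nonzero $(P,W)\in Q$ makes $F_\lambda$ and every $L^e_\lambda$ nonnegative. Since $\lambda\ne0$, the number $s=\langle\lambda,y\rangle$ can be any real.

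If $i<k$ and $W_i=0$, then taking $j=k$ and $s\to\infty$ shows that $P_i=0$. If this happened for every $i<k$, only the terms $j\ge k$ would remain, and $F_\lambda$ would be negative. So $W_i>0$ for some $i<k$.

Whenever $W_i>0$, put $a_i=P_i/W_i$ and take $s=a_i(v_j-v_i)$. This gives

$$W_j\ge W_i\exp\big(a_i(v_j-v_i)\big)\quad\text{for tight }(i,j).$$

Thus $W_j>0$ for all $j\le k$, and then for all $j\ge k$. So $(a,\ln W)$ is a direction with $J_\lambda=F_\lambda\ge0$. This contradicts $\lambda\notin\mathcal T^0$.

By compactness, there are finitely many deviations such that, at each point of the simplex $\{Y\in Q:\|Y\|=1\}$, either $F_\lambda$ or one of their forms is negative. By the minimax theorem, some convex combination of these forms is negative on the whole simplex. Perturb it so that $F_\lambda$ has positive weight, and rescale that weight to $1$.

By continuity, the same multipliers work with a uniform margin on a bounded neighborhood of $\lambda$ that omits $0$. Cover $K_1$ by finitely many such neighborhoods. Combine their multipliers using nonnegative smooth functions, compactly supported in these neighborhoods, whose sum $\chi$ is at most $1$ and equals $1$ near $K_1$. ∎

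**Proposition 1 (Localization).** Let $K\subset H$ be compact and disjoint from $\mathcal T^0$. For sufficiently small $\zeta$, every sample and mechanism satisfy

$$\int g\le C\Pr_{b\sim\rho}[\eta(b)\notin K].$$

*Proof.* Apply Lemma 3 to $K_1=\{\lambda\in K:|\lambda|\ge t_0\}$. We abbreviate $\chi(\eta(h))$ by $\chi$, taking it to be zero outside $S$, and likewise for $\mu_e$. Choose $M$ to exceed both $2t_0$ and the radius of the support of $\chi$ by at least $1$. Put

$$Z=\{h:|\eta(h)|\le M\},\qquad\mathcal E=\int_Z\rho\|X\|.$$

*Step 1: incentive constraints.* Fix one of the deviations $e=(i,j,y)$. Type $j$ with belief $h+\gamma y$ can imitate type $i$ with belief $h$. Since $(i,j)$ is tight, IC gives, for almost every $h\in Z$,

$$u_j(h+\gamma y)-u_i(h)-\gamma\langle\nabla u_i(h),y\rangle-(v_j-v_i)P_i(h)\ge-C\gamma|P_i(h)|.\tag{4}$$

Here we used that type $i$'s utility from its own option is an affine function of the belief that supports $U_i^0+u_i$ at $h$. The error term arises because the allocation may depend on $\omega$. Its difference from $p_i^0$ has the same sign for every $\omega$, and each signal probability changes by a factor $1+O(\gamma)$.

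Multiply (4) by $w=\rho\mu_e$, which is smooth and compactly supported in $S$, and integrate. Change variables in the first term. Integrate the third by parts, which is valid because $u_i$ is locally Lipschitz. By (F2), on $Z$ we have

$$w(h-\gamma y)=\rho\big(\mu_e\exp(-\langle\eta,y\rangle)+O(\zeta)\big),\qquad\gamma\langle\nabla w,y\rangle=\rho\big(\mu_e\langle\eta,y\rangle+O(\zeta)\big).$$

Both left sides vanish outside $Z$. Since $\gamma\le\zeta$, we obtain

$$\int\rho\,\mu_eL^e_\eta(X)\ge-C\zeta\mathcal E.\tag{5}$$

*Step 2: the part weighted by $\chi$.* By (1), $g=\rho\,(F_\eta(X)+O(\zeta)\|X\|)$ on $Z$. Use (5), and apply (3) to $(P,u^+)\in Q$. This gives

$$\int\chi g\le-c\int\chi\rho\|X\|+C\zeta\mathcal E+C\sum_j\int\chi\rho\,u_j^-.$$

The support of $\chi$ omits $0$, so Lemma 2 bounds the last term by $Ce^{-c/\zeta}\mathcal E$.

*Step 3: the remainder.* Let $E=\{h\in D:\chi<1,\ |\eta|>2t_0\}$. Since $|P_j|\le1$ and $u_j\ge-v_n$, we have $v_jP_j-u_j\le C-|P_j|-|u_j|$. Also $\rho(h-\gamma z_j)\ge c\rho(h)$ on $Z$. Use these bounds on $E$, and Lemma 1 where $|\eta|\le2t_0$. Then

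$$\int(1-\chi)g\le-c\int_Z(1-\chi)\rho\|X\|+C\sum_j\Pr_{b\sim\rho}[b+\gamma z_j\in E].$$

Add the last two displays. The terms involving $X$ total at most $(-c+C\zeta+Ce^{-c/\zeta})\mathcal E\le0$. Finally, if $\eta(b)\in K$, then $\eta(b+\gamma z_j)$ is within $O(\zeta)$ of $K$, so $b+\gamma z_j\notin E$. ∎

## 5 Mechanisms with a Positive Premium

Assume from now on that $k\ge2$ and that the ACL condition holds.

The set $\mathcal T^+$ is then nonempty. To see this, take $a_i=2/v_1$ for $i<k$, $a_i=0$ for $i\ge k$, and $\ell_j=(2/v_1)\min(v_j,v_k)$. This is a direction, and the first term of $J$ is positive. That term dominates at $\lambda=t\beta_1$ for large $t$, because $\langle\beta_1,z_j-z_1\rangle\ge v_j-v_1>0$ for $j>1$.

### 5.1 A Posted Price with One Optional Bet

Fix $\lambda\in\mathcal T^+$ and a direction with $J=J_\lambda(a,\ell)>0$. Adding a constant to the coordinates of $\lambda$ changes neither $\langle\lambda,z_j\rangle$ nor any variance. So in this section we take $\min_\omega\lambda(\omega)=0$, and write $\Lambda=\max_\omega\lambda(\omega)$ and $\bar\lambda=\langle\lambda,b\rangle$. Adding a constant to $\ell$ only rescales $J$, so we may also assume that $\tau_j:=\langle\lambda,z_j\rangle-\ell_j\ge0$ for all $j$.

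For $A\ge0$, the menu $\mathcal M_A$ lets the bidder leave, buy at $v_k$, or take one of $n$ further options. Option $i$ has

$$\text{allocation }\ p_i^0+\epsilon a_i,\qquad\text{payment }\ x_i^0+\epsilon\Big(a_iv_i-\ell_i-\frac{A-\lambda(\omega)}\gamma\Big).$$

Put $T=(A-\bar\lambda)/\gamma$. Option $i$ gives type $j$ the utility

$$(v_jp_i^0-x_i^0)+\epsilon\big(\ell_i+a_i(v_j-v_i)+T-\langle\lambda,z_j\rangle\big).$$

This is largest at $i=j$, where it equals $U_j^0+\epsilon(T-\tau_j)$. For tight pairs, the comparison is the definition of a direction. For other pairs, the first bracket is strictly below $U_j^0$, so it holds for a small fixed $\epsilon>0$ independent of $A,b,\gamma$. Small $\epsilon$ also makes the allocations feasible.

Thus type $j$ takes option $j$ if $T>\tau_j$, and otherwise behaves as under the posted price. These choices define an IC and IR mechanism with revenue $R+\varphi(T)$, where

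$$\varphi(T)=\epsilon\sum_jf_j(a_jv_j-T+\tau_j)\mathbf 1[T>\tau_j].$$

The function $\varphi$ vanishes for $T\le0$, is $O(1+T)$ in absolute value, and satisfies

$$\int_0^\infty\varphi(T)e^{-T}dT=\epsilon J>0.\tag{6}$$

The seller therefore wants $T$ to have an exponential upper tail, whatever the base rate.

**Proposition 2 (No Samples).** $G(m,\gamma)\ge\epsilon J\,e^{-\Lambda/\gamma}$ for every $m\ge0$.

*Proof.* Draw $A$ from the exponential distribution with mean $\gamma$. By (6), the expected gain is $\epsilon Je^{-\bar\lambda/\gamma}$. ∎

### 5.2 Using the Samples

**Proposition 3 (Many Samples).** If $m\gamma\to\infty$ and $m\gamma^2\to0$, then $\liminf m\gamma^2\ln G\ge-I^+$.

*Proof.* Fix $\delta>0$. By compactness of $\Delta$, some finite subset of $\mathcal T^+$ contains, for every $b$, a tilt with $\operatorname{Var}_b(\lambda)<2I^++\delta$. Use $\lfloor\sqrt m\rfloor$ samples to select the member with least empirical variance. Call the selection *good* if $\operatorname{Var}_b(\lambda)\le2I^++2\delta$. It is good with probability $1-o(1)$, uniformly in $b$.

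Let $\omega_1,\dots,\omega_r$ be the signals in the remaining $r\sim m$ samples. They are independent with law $b$. Set

$$\theta=\frac1{r\gamma}\to0,\qquad q=\exp\Big(-\frac{I^++2\delta}{r\gamma^2}\Big),\qquad\psi(A)=q\prod_{s=1}^r\frac{1+\theta\lambda(\omega_s)}{1+\theta A}.$$

Offer $\mathcal M_A$, with $A\ge0$ drawn from the subprobability density $\psi(A)\mathbf 1[\psi(A)\le1]/(2\gamma)$. With the remaining probability, post $v_k$.

To check the total mass, let $A_0\le\Lambda$ be the least $A\ge0$ with $\psi(A)\le1$. Eventually

$$\int_{A_0}^\infty\psi=\frac{\psi(A_0)(1+\theta A_0)}{\theta(r-1)}\le2\gamma.$$

Let $\Pr'$ be the law under which the signals are independent with distribution $b(\omega)(1+\theta\lambda(\omega))/(1+\theta\bar\lambda)$. Given the selection, the expected gain is exactly

$$\frac q2\int_0^\infty\varphi(T)\Big(1+\frac T{r(1+\theta\bar\lambda)}\Big)^{-r}\ {\Pr}'\big[\psi(\bar\lambda+\gamma T)\le1\big]\,dT.\tag{7}$$

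The middle factor tends to $e^{-T}$ and is eventually at most $(1+T/6)^{-3}$. So (7) is at least $-Cq$ for any selection.

Under $\Pr'$, the variable $\ln\frac{1+\theta\lambda(\omega)}{1+\theta\bar\lambda}$ is $O(\theta)$. By Taylor expansion, its mean is $\theta^2\operatorname{Var}_b(\lambda)/2+O(\theta^3)$. For a good selection, $\ln\psi(\bar\lambda)$ therefore has mean at most $-(\delta-o(1))/(r\gamma^2)$ and variance $O(1/(r\gamma^2))$. Chebyshev's inequality gives $\Pr'[\psi(\bar\lambda)>1]=O(r\gamma^2)\to0$.

Since $\psi$ is decreasing, the last factor in (7) tends to $1$ uniformly in $T\ge0$. By dominated convergence and (6), a good selection gains $(q/2)(\epsilon J+o(1))$, uniformly in $b$. Thus $G\ge cq$ eventually. Now let $\delta\to0$. ∎

*Proof of Theorem 2.* If the theorem failed, there would be a sequence with $\zeta\to0$ and $\zeta\ln G\to-\infty$. Pass to a subsequence on which $m\gamma$ is bounded or tends to infinity. In the first case $\zeta=O(\gamma)$, which contradicts Proposition 2. In the second $\zeta\sim m\gamma^2$, which contradicts Proposition 3. ∎

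## 6 The Exact Exponents

### 6.1 Proof of Theorem 3

The lower bound is Proposition 3.

*The upper bound.* The function $b\mapsto\inf_{\mathcal T^0}\operatorname{Var}_b$ is concave and nonnegative, so interior points approach its supremum. Fix an interior $b^\circ$, and define the norm $|\lambda|_\circ=\operatorname{Var}_{b^\circ}(\lambda)^{1/2}$ on $H$. Since $G\le v_n$, it suffices to prove that

$$\limsup m\gamma^2\ln G\le-t^2/2\quad\text{whenever }0<t<\inf_{\lambda\in\mathcal T^0}|\lambda|_\circ.$$

Use the prior with $\alpha=0$, whose mode is $b^\circ$. Proposition 1 gives $G\le C\Pr[|\eta(b)|_\circ>t]$, under the joint law of $b$ and the sample $(j_s,\omega_s)_{s\le m}$. We have

$$\eta(b)=\gamma N\nabla V(b)+\gamma\sum_{s=1}^m\xi_s,\qquad\text{where }\ \langle\xi_s,y\rangle=\frac{y(\omega_s)}{(b+\gamma z_{j_s})(\omega_s)}\ \text{ for }y\in H.$$

Fix $0<\epsilon<t$. The primed constants below do not depend on $\delta$. The function $V/\delta$ is strongly concave on $S$ and has bounded Hessian near $b^\circ$, both uniformly in $\delta$. So $\gamma N|\nabla V|_\circ\le\epsilon$ on the ball about $b^\circ$ of radius $c'\epsilon/(\delta N\gamma)$, and this radius tends to zero. The prior mass outside the ball is at most $C\exp(-c''\epsilon^2/(\delta\zeta))$. Fix $\delta$ small enough that this is at most $Ce^{-t^2/\zeta}$.

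By Cauchy–Schwarz, $|\lambda|_\circ$ is the maximum of $\langle\lambda,y\rangle$ over $y\in H$ with $\sum_\omega y(\omega)^2/b^\circ(\omega)=1$. A finite set of such $y$ attains this maximum within a factor $1+\epsilon$ for every $\lambda$.

Given $b$ in the ball and one such $y$, the variables $\langle\xi_s,y\rangle$ are independent and bounded, with mean zero and variance $1+o(1)$. Since $1/\gamma=o(m)$, Bernstein's inequality and a union bound give

$$\Pr\Big[\Big|\gamma\sum_s\xi_s\Big|_\circ>t-\epsilon\ \Big|\ b\Big]\le C\exp\Big(-\frac{(t-\epsilon)^2-o(1)}{2(1+\epsilon)^2m\gamma^2}\Big).$$

As $\zeta\sim m\gamma^2$, letting $\epsilon\to0$ proves the upper bound.

*Equality.* If the $z_j$ are affinely independent, choose $\nu\in H$ with $\langle\nu,z_j-z_k\rangle=-1$ for all $j\ne k$. Up to a common positive factor, replacing $\lambda$ by $\lambda+s\nu$ multiplies the $k$th term of $J$ by $e^{-s}$ and fixes the others. That term is strictly negative. So $\mathcal T^0$ lies in the closure of $\mathcal T^+$, and $I^0=I^+$. ∎

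**Remark (Other Patterns).** For any ACL pattern, a gap between $I^0$ and $I^+$ is exceptional. Multiply $f_k,\dots,f_n$ by $s$, renormalize $f$, and recenter $z$. Let $s$ range over the open interval on which $v_k$ remains the unique monopoly price. The terms $j\ge k$ of $J$ are strictly negative, so $I^+(s')\le I^0(s)\le I^+(s)$ for $s'<s$. A monotone function has countably many jumps. Hence $I^0(s)=I^+(s)$ for all but countably many $s$.

### 6.2 Proof of Theorem 4

*The profitable tilts form a half-line.* For $i<k$, the ACL inequality with $j=k$ gives $\beta_i>0$. Given a direction and $s>0$, add $sz_{\min(j,k)}$ to each $\ell_j$, and add $s/\beta_i$ to $a_i$ for each $i<k$. By the ACL condition, the result $(a',\ell')$ is a direction.

Compare $J_{\lambda+s}(a',\ell')$ with $J_\lambda(a,\ell)$. Each term $j<k$ strictly increases. Each term $j\ge k$ is negative and is multiplied by $e^{-s(z_j-z_k)}\le1$. Therefore

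$$(\kappa,\infty)\subseteq\mathcal T^+\subseteq\mathcal T^0\subseteq[\kappa,\infty).$$

We have $\kappa<\infty$ because $\mathcal T^+$ is nonempty. If $\kappa\le0$, Proposition 2 would apply with arbitrarily small $\Lambda$, contradicting Theorem 1. Thus $I^0=I^+=\kappa^2/8$, and Theorem 3 gives the case $m\gamma\to\infty$.

*The case $m\gamma\to0$.* Proposition 2 gives $\liminf\gamma\ln G\ge-\kappa$. For the converse, fix $0<\alpha<\kappa'<\kappa$ and take $b^\circ=1/2$. Up to an additive constant,

$$V(b)=\alpha b+\delta(\tfrac12-\delta)\ln\big((b-\delta)(1-\delta-b)\big).$$

Now $N\gamma\to1$, and $\eta(b)=(1+o(1))V'(b)+o(1)$ uniformly over samples and $b\in S$. Apply Proposition 1 with $K=[-M,\kappa']$. For small $\gamma$ there are two ways to leave $K$.

- If $\eta(b)>\kappa'$, then $V'(b)>(\alpha+\kappa')/2$. This forces $b<b_\delta:=\delta+\delta/(\kappa'-\alpha)$, so $V(b)\le\alpha b_\delta$.
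- If $\eta(b)<-M$, then $V'(b)<-M/2$. For $M$ large enough in terms of $\delta$, this puts $b$ so close to $1-\delta$ that $V(b)\le0$.

So $G$ is at most $C$ times the prior probability that $V\le\alpha b_\delta$. Laplace's method gives

$$\limsup\gamma\ln G\le\alpha b_\delta-\max V\le\alpha b_\delta-V(1-2\delta).$$

The right side tends to $-\alpha$ as $\delta\to0$. Now let $\alpha\to\kappa$.

*Two types.* It is best to take $a_2=0$ and $\ell_2=\ell_1+a_1(v_2-v_1)$. With $z_2-z_1=1$, a tilt $\lambda$ is therefore profitable exactly when

$$e^\lambda f_1\max_{a\ge0}\,(av_1-1)e^{-a(v_2-v_1)}>f_2.$$

The maximum is attained at $a=1/v_1+1/(v_2-v_1)$ and equals $v_1e^{-v_2/v_1}/(v_2-v_1)$. This gives the stated $\kappa$. ∎

## 7 Related Work

**Learning correlated distributions.** The closest work is Albert, Conitzer and Stone (2017), whose model of a bidder who reports the distribution we use. Their theorem covers countable families and limits other than independence, so ours do not subsume it. Albert, Conitzer, Lopomo and Stone (2022) learn nearly optimal mechanisms efficiently given sufficient correlation. Yang and Bei (2021) prove upper and lower sample bounds for near-optimal correlated auctions. Those bounds concern approaching the optimum, whereas ours concern exceeding the posted price by any amount.

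**Payments contingent on samples.** Fu, Haghpanah, Hartline and Kleinberg (2021) extract the full surplus on finite families by letting bidders bet on samples they have not seen. Feng, Hartline and Li (2021) use a hidden sample for pricing. Our impossibility results do not apply to such mechanisms, since we impose IC and IR after the sample is drawn.

**Robustness and simple mechanisms.** Neeman (2004) showed that extraction fails when different values can share a belief. Chung and Ely (2007) give a maxmin foundation for dominant-strategy mechanisms under unrestricted beliefs. Lopomo, Rigotti and Shannon (2018) show that overlapping belief sets can make one deterministic contract optimal. They have no samples, and each type's contract must be optimal for all its possible beliefs. In Theorem 1 the mechanism may screen beliefs.

**Techniques.** Weighting incentive constraints by multipliers is the usual duality method (see Cai, Devanur and Weinberg 2016). Bounding a worst case by a smooth prior, and the change of measure in (7), are standard in statistics. The small value of a little information also appears in decision problems without incentives (Radner and Stiglitz 1984; Keppo, Moscarini and Smith 2008).

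## 8 Conclusion

With finitely many values and a unique monopoly price, uncertainty about the base rate alone removes almost all the benefit of weak correlation until the seller has order $1/\gamma^2$ samples. Under the ACL condition, something remains exactly when the monopoly price excludes a type. Our mechanisms rely on knowing the pattern and strength of the correlation. We have not determined the exact exponent when $m\gamma$ tends to a positive constant, or for signals with more than two values when $m\gamma\to0$.
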